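# Stochastic Optimization under the Growth Condition Takes Θ(log log(1/ε)) Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the growth condition, stochastic gradient methods converge linearly on a smooth, strongly convex expected risk, even if the individual losses are merely differentiable. The known methods draw fresh data at every step, so their sample size is proportional to $\log(1/\varepsilon)$ and polynomial in the condition number $\kappa$. We show that almost all of this data is unnecessary. If the relative gradient variance is $\sigma_1^2$ and the dimension is $d$, then $(1+\sigma_1^2)(d\kappa)^{o(1)}\log\log(1/\varepsilon)$ samples suffice. The double logarithm cannot be removed: for fixed $d$ and $\kappa\ge2$, the minimax sample size is asymptotically $\log\log(1/\varepsilon)/\log(1+\sigma_1^{-2})$. We also give an efficient method that uses doubly logarithmically many samples and keeps the accelerated gradient complexity.

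## 1 INTRODUCTION

This paper concerns the amount of data needed to solve

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x):=\mathbb E_\xi[F(x,\xi)] \tag{SO}$$

when the law of $\xi$ is known only through independent samples. Its empirical counterpart is

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ \frac1n\sum_{i=1}^nF(x,\xi_i). \tag{FS}$$

On (FS), SVRG [JZ13] converges linearly by revisiting one data set. Sahoo [Sah22] carried the method over to (SO) in a very weak model, in which smoothness and convexity are required only of $f$, and stated a linear rate under the growth condition. However, each epoch of that method draws new data. So does each step of accelerated SGD [VBS19], which has the best published sample bound for this model that we know of. This leaves open how much data linear convergence on (SO) actually requires.

The obstacle to reusing data is that the noise is controlled only at points chosen independently of the sample. At a point computed from $\xi$, the gradient $\nabla F(\cdot,\xi)$ can be arbitrary. We show that the sample size can nevertheless be made doubly logarithmic in the accuracy and subpolynomial in $d\kappa$. We also determine its exact leading constant as $\varepsilon\to0$. Table 1 summarizes the results.

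Earlier benefits of sample reuse rely on regular losses. Foster et al. [FSS⁺19] obtain a logarithmic dependence on smoothness for convex losses with bounded variance, and ask whether convexity of the losses can be dropped. Novoselov et al. [NDDG26] study reuse for smooth losses under interpolation. When only $f$ is convex, even regularized empirical risk minimization can fail [SSK21]. A different double logarithm, the price of not knowing the distance to the optimum, appears in [CH24].

Our proofs borrow several ideas.

- Solving a subproblem accurately in order to reuse its samples is the principle of [JKSW25]. We implement it with shifted grids [Cha98], in the manner of list-replicable rounding [DPVV23].
- Lemma 1 combines exponential weights on quadratic surrogates [EK16] with relative entropy bounds for noisy trajectories [PJL18, NHD⁺19]. Updating a prior on successive batches also occurs in [WZCS24].
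- The lower bound plants spurious minimizers, as in [Fel16], here at every scale.

### 1.1 Notation and Preliminaries

**Gradient Noise.** We use the affine variance bound of Assumption 3 below. Following [CV19, Sah22], the case $\sigma_0=0$ is the *growth condition* (GC), also called strong growth [SR13]. The case $\sigma_0>0$ is the *weak growth condition* (WGC). We write $\rho=1+\sigma_1^2$.

**Normalization.** Suppose $f$ is $\mu$-strongly convex and $L$-smooth, and its minimizer $x^*$ is within distance $D$ of a known point. We rescale so that this point is $0$, $\mu=D=1$ and $L=\kappa$. In the original units, $\sigma_0^2/\varepsilon$ becomes $\sigma_0^2/(\mu\varepsilon)$, and $1/\varepsilon$ inside logarithms becomes $\mu D^2/\varepsilon$.

Norms are Euclidean and $f^*=f(x^*)$. The letter $C$ and the symbol $\lesssim$ refer to universal constants. In the theorems, $\varepsilon\le1/16$ and $\delta\le1/4$.

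Table 1: Cost of an $\varepsilon$-optimal point under GC, with constant success probability and arbitrary differentiable losses.

| | Samples | Gradient evaluations |
|---|---|---|
| Accelerated SGD [VBS19] | $\mathcal O(\rho\sqrt\kappa\log\frac\kappa\varepsilon)$ | $\mathcal O(\rho\sqrt\kappa\log\frac\kappa\varepsilon)$ |
| Theorem 4 | $\mathcal O(\rho\sqrt\kappa\log(d\kappa\log\frac1\varepsilon))$ | $\mathcal O(\rho\sqrt\kappa\log\frac{d\kappa}\varepsilon)$ |
| Theorem 1 | $\rho\,(d\kappa)^{o(1)}\log\log\frac1\varepsilon$ | unrestricted |
| Lower bound, Theorem 2 | $\Omega(\sigma_1^2\log(\min\{d,\frac1\varepsilon\}\log\frac1\varepsilon))$ | unrestricted |

## 2 MAIN RESULTS

We work under the following assumptions.

**Assumption 1** (Objective). *$f$ is $1$-strongly convex and $\kappa$-smooth, and $\|x^*\|\le1$.*

**Assumption 2** (Unbiased Gradients). *Each $F(\cdot,\xi)$ is differentiable, $\nabla F$ is jointly measurable, and $\mathbb E\nabla F(x,\xi)=\nabla f(x)$ for every $x$.*

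**Assumption 3** (Affine Variance). *For every $x$,*
$$\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla f(x)\|^2.$$

An *estimator* is a possibly randomized map from $n$ independent sample functions $F(\cdot,\xi_i)$ to a point $\hat x$. It may depend on $d,\kappa,\sigma_0,\sigma_1$. Let $n^*(\varepsilon,\delta)$ be the least $n$ for which some estimator guarantees $\mathbb P(f(\hat x)-f^*>\varepsilon)\le\delta$ on every problem satisfying Assumptions 1–3.

**Remark 1.** *We take the model from [Sah22] but use none of its results. The proof of its Lemma 1 averages over the snapshot batch while holding fixed an iterate that depends on that batch. Dependence of this kind is what our arguments have to control.*

We use two procedures. The first lets one data set $S$ serve at every scale. For $w>0$, consider the $d+1$ partitions of $\mathbb R^d$ into half-open cubes with vertex sets
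$$w\Big(\mathbb Z^d+\tfrac i{d+1}(1,\dots,1)\Big),\qquad i=0,\dots,d.$$
Each coordinate of a point $y$ is at distance less than $w/(2d+2)$ from a cell boundary in at most one of these partitions. So in at least one partition, $y$ is at distance at least $w/(2d+2)$ from the boundary of its cell. Let $\mathrm{Round}_w(y)$ be the center of that cell in the first such partition.

**Algorithm 1** Recycle

> Given a subroutine $\mathcal A$, a ratio $\lambda\in(0,\frac12]$ and $K\in\mathbb N$, draw $S$ once. Set $X_0=0$ and $r_k=\lambda^k$.
>
> **for** $k=0,\dots,K-1$ **do**
>
> $\quad X_{k+1}=\mathrm{Round}_{2r_{k+1}/\sqrt d}\big(\mathcal A(X_k,r_k;S)\big)$
>
> **return** $X_K$

The second procedure uses a vector field $h$ to improve a probability measure $\pi$ on a closed ball $\mathcal K$. It has a scale parameter $G$.

**Algorithm 2** Refine$(\pi,\beta,h)$

> Set $T=\lceil4\beta G^2\rceil$, $\eta=\beta/T$ and $w_0=\pi$.
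>
> **for** $t=0,\dots,T-1$ **do**
>
> $\quad x_t=\int y\,w_t(dy)\big/w_t(\mathcal K)$
>
> $\quad Y_t=h(x_t)+Z_t/\sqrt{2\eta}$, with a new $Z_t\sim N(0,I_d)$
>
> $\quad w_{t+1}(dy)=\exp\big(-\eta\langle Y_t,y-x_t\rangle-\frac\eta2\|y-x_t\|^2\big)\,w_t(dy)$
>
> **return** the *law* of $x_t$, over the $Z$'s and a uniform $t\in\{0,\dots,T-1\}$, with $\pi$ and $h$ held fixed

### 2.1 Convergence Analysis

We begin with one lemma for each procedure. Proofs are in the appendix.

Let $\varphi$ be differentiable and $1$-strongly convex, with minimum value $0$ attained in $\mathcal K$. Let $G$ bound both the diameter of $\mathcal K$ and $\sup_{\mathcal K}\|\nabla\varphi\|$. Define
$$\Psi_\beta(\pi)=-\frac1\beta\log\int e^{-\beta\varphi}\,d\pi .$$
For large $\beta$, this is small as soon as $\pi$ puts a tiny mass near the minimizer. For small $\beta$, it is small only if most of $\pi$ lies there.

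**Lemma 1.** *Let $h$ be a random vector field, independent of $\pi$, such that*
$$\mathbb E\|h(x)-\nabla\varphi(x)\|^2\le a\,\varphi(x)+b\qquad\text{for each fixed }x\in\mathcal K. \tag{1}$$
*Then $\pi'=\mathrm{Refine}(\pi,\beta,h)$ satisfies*
$$\mathbb E\Psi_{\beta/2}(\pi')\le(1+2a)\,\mathbb E\Psi_\beta(\pi)+2b .$$

**Lemma 2.** *Let $\theta=\lambda/(3d^{3/2})$. Suppose that for each $k<K$ and each fixed $x$ with $\|x-x^*\|\le r_k$,*
$$\mathbb P\big(\|\mathcal A(x,r_k;S)-x^*\|>\theta r_k\big)\le p. \tag{2}$$
*Then $\|X_K-x^*\|\le r_K$ with probability at least $1-(d+1)Kp$.*

**Theorem 1** (upper bound). *Let $\Lambda=\log(16d\kappa)$ and*
$$\Gamma=\Lambda^C\exp\big(C\sqrt{\log\kappa\,\log\Lambda}\big),$$
*so that $\Gamma=(d\kappa)^{o(1)}$ as $d\kappa\to\infty$. Then:*

*(i) under GC,*
$$n^*(\varepsilon,\delta)\le\Gamma\rho\,\Big(\log\log\frac1\varepsilon+\log\frac1\delta\Big);$$

*(ii) under WGC,*
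$$n^*(\varepsilon,\tfrac14)\le\Gamma\Big(\rho+\frac{\sigma_0^2}\varepsilon\Big)\log\log\frac1\varepsilon .$$

**Theorem 2** (lower bound). *Let $\kappa\ge2$, $\sigma_1>0$, $\omega\in(0,\frac12]$ and $\varepsilon\le(\omega/10)^4$. Put*
$$d'=\min\{d,\lfloor\varepsilon^{-1/2}\rfloor\},\qquad H=\Big\lfloor\frac{\log(1/\varepsilon)}{4\log(10/\omega)}\Big\rfloor .$$
*Under GC,*
$$n^*(\varepsilon,\delta)\ge\frac{1-\omega}{1+\omega}\cdot\frac{\log\big(d'H/(3\delta)\big)}{\log(1+\sigma_1^{-2})}.$$
*The bound holds even if every loss is required to have a $3\rho$-Lipschitz gradient.*

**Theorem 3** (exact constant). *Fix $d$, $\kappa\ge2$ and $\sigma_1>0$. Under GC, as $\varepsilon\to0$ and uniformly in $\delta$,*
$$n^*(\varepsilon,\delta)=(1+o(1))\,\frac{\log\log(1/\varepsilon)+\log(1/\delta)}{\log(1+\sigma_1^{-2})}.$$

**Theorem 4** (efficient method). *Under GC, Algorithm 1 with accelerated SGD as its subroutine finds an $\varepsilon$-optimal point with probability at least $1-\delta$ from*
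$$n\lesssim\rho\sqrt\kappa\,\log\frac{d\kappa\log(1/\varepsilon)}\delta$$
*samples, using $\mathcal O(\rho\sqrt\kappa\log(\kappa/\varepsilon)+n)$ gradient evaluations.*

**Discussion.** By Theorem 3, the best error attainable with fixed confidence from $n$ samples is
$$\exp\Big(-(1+\sigma_1^{-2})^{(1+o(1))n}\Big).$$
It is doubly exponentially small, and the base involves neither $d$ nor $\kappa$. It is never zero: by Theorem 2, no fixed sample size determines $x^*$ exactly, even for smooth losses on the line.

For $\sigma_1\ge1$, $\kappa\ge2$ and $\varepsilon$ below a universal constant, Theorems 1(i) and 2 match up to a factor $\mathcal O(\Gamma)$. If $\kappa$ is also bounded, then Theorems 2 and 4, with the one-pass bound (5) when $d>1/\varepsilon$, give the exact order
$$n^*(\varepsilon,\delta)\asymp\rho\,\log\frac{\min\{d,1/\varepsilon\}\log(1/\varepsilon)}\delta .$$
Under WGC, the term $\sigma_0^2/\varepsilon$ is already necessary for estimating a Gaussian mean.

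## 3 CONCLUSION

Under the growth condition, (SO) can be solved from doubly logarithmically many samples with no assumption on the losses beyond differentiability. This dependence on the accuracy is optimal, and it is compatible with accelerated gradient complexity. The condition number costs only a subpolynomial factor in data whenever $d$ is polynomial in $\kappa$.

Two questions remain open. We do not know whether $\Gamma$ can be made polylogarithmic. Also, the estimator of Theorem 1 manipulates entire probability measures and is not computationally efficient. We do not know whether a polynomial-time method can match it.

## A Preliminaries

**Gibbs variational formula.** For bounded measurable $u$,
$$\log\int e^u\,d\pi=\max_\nu\Big\{\int u\,d\nu-\mathrm{KL}(\nu\|\pi)\Big\},$$
where $\nu$ ranges over probability measures. In particular,
$$\Psi_\beta(\pi)=\min_\nu\Big\{\int\varphi\,d\nu+\frac1\beta\mathrm{KL}(\nu\|\pi)\Big\}. \tag{3}$$

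**Smooth convex functions.** If $g$ is convex and $L$-smooth, then
$$\|\nabla g(x)-\nabla g(z)\|^2\le2L\big(g(x)-g(z)-\langle\nabla g(z),x-z\rangle\big). \tag{4}$$

Let $\tilde g(y)=\min_x\{g(x)+\frac M2\|x-y\|^2\}$ be a Moreau envelope of $g$, and let $z(y)$ attain the minimum. We use these standard facts.

- $\tilde g$ is convex and $M$-smooth, with the same minimizers and minimum value as $g$.
- $\nabla\tilde g(y)=M(y-z(y))=\nabla g(z(y))$.
- $z(\cdot)$ is nonexpansive and fixes the minimizers.
- If $g$ is $\mu$-strongly convex, then $\tilde g$ is $(1/\mu+1/M)^{-1}$-strongly convex.

**Accelerated SGD.** We recall the guarantee of [VBS19] under GC, with a short proof. Let $\alpha=1/(\rho\sqrt\kappa)$. Start from $x=v=x_0$ and, with a new sample at each step, set
$$y=\frac{x+\alpha v}{1+\alpha},\qquad g=\nabla F(y,\xi),\qquad x^+=y-\frac g{\rho\kappa},\qquad v^+=(1-\alpha)v+\alpha y-\alpha g .$$
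Since $\mathbb E\|g\|^2\le\rho\|\nabla f(y)\|^2$, smoothness gives $\mathbb Ef(x^+)\le f(y)-\|\nabla f(y)\|^2/(2\rho\kappa)$. Since $\alpha(v-y)=y-x$,
$$\begin{aligned}\tfrac12\mathbb E\|v^+-x^*\|^2\le{}&\tfrac{1-\alpha}2\|v-x^*\|^2+\tfrac\alpha2\|y-x^*\|^2+\frac{\|\nabla f(y)\|^2}{2\rho\kappa}\\&+\big\langle\nabla f(y),(1-\alpha)(x-y)+\alpha(x^*-y)\big\rangle .\end{aligned}$$
Add the two bounds and apply strong convexity to the inner product. This shows that $f(x)-f^*+\frac12\|v-x^*\|^2$ contracts by $1-\alpha$ in expectation. After $n$ steps,
$$\tfrac12\mathbb E\|x_n-x^*\|^2\le\mathbb Ef(x_n)-f^*\le\kappa e^{-\alpha n}\|x_0-x^*\|^2. \tag{5}$$

## B Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

Condition on $\pi$. Let $\nu'=\mathrm{Refine}(\pi,\beta,\nabla\varphi)$ be the output of an ideal run with exact gradients. This measure does not depend on $h$. We show that it is good, and then compare it with $\pi'$.

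*The ideal run.* Write $u=y-x_t$ and $s=-\eta\langle\nabla\varphi(x_t),u\rangle$. Since $\eta\le1/(4G^2)$, we have $|s|\le1/4$ and $s^2\le\eta\|u\|^2/4$. Averaging over $Z_t$,
$$\mathbb E_{Z_t}\exp\Big(-\eta\langle Y_t,u\rangle-\frac\eta2\|u\|^2\Big)=\exp\Big(s-\frac\eta4\|u\|^2\Big)\le e^{s-s^2}\le1+s .$$
The integral of $s$ against $w_t$ vanishes, because $x_t$ is the barycenter of $w_t$. Hence $\mathbb E\,w_T(\mathcal K)\le1$, and Jensen's inequality gives $\mathbb E\log w_T(\mathcal K)\le0$.

Let $\nu$ attain the minimum in (3). By the variational formula,
$$\log w_T(\mathcal K)\ge\eta\sum_{t<T}\int\Big(-\langle Y_t,y-x_t\rangle-\tfrac12\|y-x_t\|^2\Big)\nu(dy)-\mathrm{KL}(\nu\|\pi).$$
Taking expectations replaces $Y_t$ by $\nabla\varphi(x_t)$. The integrand is then at least $\varphi(x_t)-\varphi(y)$, by strong convexity. Dividing by $\beta=\eta T$ yields
$$\int\varphi\,d\nu'\le\Psi_\beta(\pi). \tag{6}$$

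*Comparison.* In both runs, $x_t$ is the same function of $Y_0,\dots,Y_{t-1}$. Given these, $Y_t$ is Gaussian with covariance $I_d/(2\eta)$ and with mean $\nabla\varphi(x_t)$ or $h(x_t)$. For fixed $h$, the data processing inequality and the chain rule give
$$\mathrm{KL}(\nu'\|\pi')\le\eta\sum_{t<T}\mathbb E_{\rm ideal}\|h(x_t)-\nabla\varphi(x_t)\|^2=\beta\int\|h-\nabla\varphi\|^2d\nu' .$$
Using $\nu'$ as a candidate in (3),
$$\Psi_{\beta/2}(\pi')\le\int\varphi\,d\nu'+2\int\|h-\nabla\varphi\|^2d\nu' .$$
Because $\nu'$ does not depend on $h$, we may take the expectation over $h$ inside the last integral and apply (1). Together with (6), this proves the lemma. □

### B.2 Proof of Lemma 2

Include any internal randomness of $\mathcal A$ in $S$. Let $\mathcal C_0=\{0\}$. For $k\ge1$, let $\mathcal C_k$ consist of the centers of the cells containing $x^*$ in the $d+1$ partitions of side $2r_k/\sqrt d$. These sets are deterministic, and every point of $\mathcal C_k$ is within $r_k$ of $x^*$.

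By (2) and a union bound, with probability at least $1-(d+1)Kp$,
$$\|\mathcal A(x,r_k;S)-x^*\|\le\theta r_k<\frac{2r_{k+1}/\sqrt d}{2d+2}\qquad\text{for all }k<K\text{ and }x\in\mathcal C_k .$$
On this event, if $X_k\in\mathcal C_k$, the cell selected by the rounding contains $x^*$. Thus $X_{k+1}\in\mathcal C_{k+1}$, and by induction $X_K\in\mathcal C_K$. □

## C Proof of Theorem 1

We first iterate Lemma 1.

**Lemma 3.** *In the setting of Lemma 1, let $h^1,\dots,h^J$ be independent fields satisfying (1), where*
$$a\le\frac1{2J}\qquad\text{and}\qquad2^J\ge\frac{dG^4}{b^2}. \tag{7}$$
*There is a randomized rule, depending only on $\mathcal K$, $G$ and the fields, whose output $X\in\mathcal K$ satisfies $\mathbb E\varphi(X)\le22Jb$.*

*Proof.* We have $0\le\varphi\le G^2$ on $\mathcal K$, so we may assume $b<G^2$. Let $\pi_0$ be uniform on $\mathcal K$. Set $\beta_i=2^{J-i}/G^2$ and $\pi_i=\mathrm{Refine}(\pi_{i-1},\beta_{i-1},h^i)$, and draw $X\sim\pi_J$.

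Shrink $\mathcal K$ toward the minimizer by the factor $b/G^2$. The resulting set has $\pi_0$-measure $(b/G^2)^d$, and $\varphi\le b$ on it by convexity. Hence
$$\Psi_{\beta_0}(\pi_0)\le b+\frac{d\log(G^2/b)}{\beta_0}\le2b .$$
Lemma 1 then gives
$$\mathbb E\Psi_{\beta_J}(\pi_J)\le(1+1/J)^J(2b+2Jb)\le11Jb .$$
Finally, $\beta_J\varphi\le1$ on $\mathcal K$. The inequalities $-\log v\ge1-v$ and $1-e^{-u}\ge u/2$ for $u\in[0,1]$ give $\int\varphi\,d\pi_J\le2\Psi_{\beta_J}(\pi_J)$. □

Applied directly to $f$, the first condition in (7) would require batches of order $\rho\kappa J$. We avoid this by passing through a sequence of Moreau envelopes. Each passage needs only a small relative error, and it increases that error by a factor that does not involve the change in smoothness.

**Lemma 4.** *For $\varepsilon\in(0,1]$, let $\Lambda_\varepsilon=\log(16d\kappa/\varepsilon)$. Some estimator achieves $\mathbb Ef(\hat x)-f^*\le\varepsilon$ with at most*
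$$\Big(\rho+\frac{\sigma_0^2}\varepsilon\Big)\Lambda_\varepsilon^C\exp\big(C\sqrt{\log\kappa\,\log\Lambda_\varepsilon}\big)$$
*samples.*

*Proof.* **Parameters.** For a large universal constant $C_0$, set
$$m=\max\Big\{1,\Big\lceil\sqrt{\log\kappa/\log\Lambda_\varepsilon}\Big\rceil\Big\},\qquad B=\max\{2,\kappa^{1/m}\},\qquad J=\lceil C_0\Lambda_\varepsilon\rceil,$$
$$G=8mB,\qquad\varsigma=\frac{\sigma_0^2}\rho+\varepsilon,\qquad\gamma=\frac\varepsilon{100JB\varsigma}.$$
For $0\le j\le m-1$, let
$$\gamma_j=\frac\gamma{(88J)^{m-1-j}},\qquad L_j=B^{m-j},\qquad\mathcal K_j=\{x:\|x\|\le2(m-j)-1\}.$$
Define $f_0=f$ and
$$f_{j+1}(y)=\min_x\Big\{f_j(x)+\frac{L_{j+1}}2\|x-y\|^2\Big\}.$$
Each $f_j$ is $L_j$-smooth and has minimum $f^*$ at $x^*$. Since $\sum_{j=1}^{m-1}1/L_j\le1$, the function $f_{m-1}$ is $\frac12$-strongly convex.

Every application of Lemma 3 below has $a\le4B\gamma\le1/(2J)$ and $b\ge\gamma_0\varsigma/L_0^2$. For such $b$,
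$$\log_2(dG^4/b^2)\lesssim\log(d/\varepsilon)+m\log(JB)\lesssim\Lambda_\varepsilon\log C_0,$$
because $m\le1+\sqrt{\Lambda_\varepsilon}$ and $m\log B\le m+\log\kappa$. So (7) holds once $C_0$ is large enough.

**Estimating the envelope gradients.** Let $n_0=\lceil\rho/\gamma_0\rceil$. From $J^jn_0$ samples, we construct a random field $h_j$ such that
$$\mathbb E\|h_j(x)-\nabla f_j(x)\|^2\le\gamma_j\big(\|\nabla f_j(x)\|^2+\varsigma\big)\qquad\text{for each fixed }x\in\mathcal K_j. \tag{8}$$
For $j=0$, take the average of $n_0$ sample gradients.

Suppose (8) holds at level $j\le m-2$. Fix $y\in\mathcal K_{j+1}$ and put
$$\varphi_y(x)=\frac{f_j(x)-f_{j+1}(y)}{L_{j+1}}+\frac12\|x-y\|^2 .$$
This function is $1$-strongly convex and $2B$-smooth, with minimum value $0$. Its minimizer $z$ satisfies $\|z-x^*\|\le\|y-x^*\|$, so $z\in\mathcal K_j$. The ball $\mathcal K_j$ has diameter at most $4m$, so $G$ is a valid bound.

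By (4) and the identity $\nabla f_j(z)=\nabla f_{j+1}(y)$,
$$\|\nabla f_j(x)\|^2\le4L_jL_{j+1}\varphi_y(x)+2\|\nabla f_{j+1}(y)\|^2 .$$
Therefore the field $x\mapsto h_j(x)/L_{j+1}+x-y$ satisfies (1) for $\varphi_y$, with
$$a=4B\gamma_j,\qquad b=\frac{2\gamma_j}{L_{j+1}^2}\big(\|\nabla f_{j+1}(y)\|^2+\varsigma\big).$$
Apply Lemma 3 using $J$ independent copies of $h_j$. Its rule does not need to know $b$. We obtain $X_j(y)\in\mathcal K_j$ with
$$\mathbb E\varphi_y(X_j(y))\le\frac{\gamma_{j+1}}{2L_{j+1}^2}\big(\|\nabla f_{j+1}(y)\|^2+\varsigma\big). \tag{9}$$

Use the same $J$ copies for every $y$. The measures in Algorithm 2 depend measurably on $y$ and the data. So the final draw can be realized as a jointly measurable function of $y$, the data and one auxiliary uniform variable. Define
$$h_{j+1}(y)=L_{j+1}\big(y-X_j(y)\big).$$
Its error has norm $L_{j+1}\|X_j(y)-z\|$, and $\|x-z\|^2\le2\varphi_y(x)$. Thus (9) proves (8) at level $j+1$.

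**Minimizing the last envelope.** Take $\varphi=2(f_{m-1}-f^*)$ on $\mathcal K_{m-1}$. By (4) and (8), the field $2h_{m-1}$ satisfies (1) with $a=4B\gamma$ and $b=4\gamma\varsigma$. Lemma 3 gives a point $y_{m-1}\in\mathcal K_{m-1}$ with
$$\mathbb Ef_{m-1}(y_{m-1})-f^*\le44J\gamma\varsigma .$$

**Returning to $f$.** For $j=m-2,\dots,0$, let $y_j=X_j(y_{j+1})$, computed from new samples. Write $\Delta_j=\mathbb Ef_j(y_j)-f^*$. We have $f_j(x)\le f_{j+1}(y)+L_{j+1}\varphi_y(x)$, so (9) and (4) give
$$\Delta_j\le(1+\gamma_{j+1})\Delta_{j+1}+\gamma_{j+1}\varsigma .$$
Since $\sum_j\gamma_j\le2\gamma\le1/50$,
$$\Delta_0\le e^{1/50}(44J+2)\gamma\varsigma\le\varepsilon .$$
We output $\hat x=y_0$.

**Complexity Analysis:** The number of samples is at most
$$2J^mn_0\le(CJ^2)^mB\Big(\rho+\frac{\sigma_0^2}\varepsilon\Big).$$
The choice of $m$ turns this into the stated bound. □

### C.1 Growth Condition

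Run Algorithm 1 with $\lambda=1/2$, and put $\varepsilon_0=\theta^2/200$. If $\|x-x^*\|\le r$, the losses $u\mapsto F(x+ru,\xi)/r^2$ satisfy Assumptions 1–3 with $\sigma_0/r$ in place of $\sigma_0$. Apply Lemma 4 to them with accuracy $\varepsilon_0$, noting that $\Lambda_{\varepsilon_0}\lesssim\Lambda$. This uses at most
$$\Gamma\Big(\rho+\frac{\sigma_0^2}{r^2\varepsilon_0}\Big) \tag{10}$$
samples. By strong convexity and Markov's inequality, the resulting point is within $\theta r/3$ of $x^*$ with probability at least $0.9$.

We boost the confidence as in [NY83]. Let $\mathcal A$ perform $\mathcal O(\log(1/p))$ such runs on disjoint parts of $S$. It returns an output that is within $2\theta r/3$ of more than half of the outputs, or $x$ if there is none. By Hoeffding's inequality, more than half of the runs succeed with probability at least $1-p$. In that case such an output exists and is within $\theta r$ of $x^*$. So (2) holds.

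Under GC, take $K=\lceil\log(\kappa/\varepsilon)\rceil$ and $p=\delta/((d+1)K)$. Lemma 2 gives $f(X_K)-f^*\le\kappa r_K^2/2\le\varepsilon$ with probability at least $1-\delta$. The sample size is $\mathcal O(\Gamma\rho\log(1/p))$, and
$$\log\frac1p\lesssim\Lambda\Big(\log\log\frac1\varepsilon+\log\frac1\delta\Big).$$
Enlarging the constant in $\Gamma$ proves (i).

### C.2 Weak Growth Condition

Use the same subroutine, and let $K\ge0$ be the first index with $r_K^2\varepsilon_0\le\varepsilon$. For $k<K$, the quantity (10) at $r=r_k$ is at most $\Gamma(\rho+\sigma_0^2/\varepsilon)$. Take $p=1/(8(d+1)(K+1))$. By Lemma 2, $\|X_K-x^*\|\le\sqrt{\varepsilon/\varepsilon_0}$ with probability at least $7/8$.

Now apply Lemma 4 once more, with new samples, center $X_K$, radius $\sqrt{\varepsilon/\varepsilon_0}$ and rescaled accuracy $\varepsilon_0/8$. On the preceding event, the expected gap is at most $\varepsilon/8$. By Markov's inequality, the total failure probability is at most $1/4$. Since $\log(1/p)\lesssim\Lambda\log\log(1/\varepsilon)$, enlarging the constant in $\Gamma$ proves (ii). □

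## D Proof of Theorem 2

We construct a problem whose minimizer is specified by $d'H$ binary choices. A sample conceals each choice with probability $p$, where
$$\frac p{1-p}=\sigma_1^2\,\frac{1-\omega}{1+\omega}. \tag{11}$$

**A tree of intervals.** We begin on the line. Let $\tau=\omega/10\le1/20$ and $\ell_j=\tau^j/\sqrt{d'}$. Consider a binary tree of depth $H$. A node $v$ at depth $j$ has the interval $I_v=[c_v-\ell_j,c_v+\ell_j]$. The root has center $0$, and the children $v-$ and $v+$ of $v$ have centers $c_v-\ell_j/8$ and $c_v+\ell_j/8$. Their intervals are disjoint subsets of $I_v$.

Every internal node $v$ carries a sign $s_v$, which *selects* one child. Following the selected children from the root gives the *true path*.

**The mean gradient.** We define a continuous function $M_v$ on $I_v$ that equals $-\ell_j$ and $\ell_j$ at the left and right endpoints.

- At a leaf, $M_v(x)=x-c_v$.
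- At an internal node, $M_v$ equals the function of the selected child on that child's interval, and is linear on each of the two remaining pieces.

These two pieces have slopes $\big(1\pm\frac1{8(1-\tau)}\big)^{-1}$. So all slopes of $M_v$ lie in $[\frac78,\frac76]$. The zero of $M_{\rm root}$ is the center of the leaf on the true path.

**The sample gradient.** We define a random continuous function $g_v$ on $I_v$ with the same endpoint values. At a leaf, $g_v=M_v$.

At an internal node, let $A_v$ equal $g_{v-}$ on $I_{v-}$ and $g_{v+}$ on $I_{v+}$, and interpolate linearly on the three remaining pieces. Note that $A_v$ does not involve $s_v$. Toss an independent coin that shows heads with probability $p$.

- On heads, $g_v=A_v$.
- On tails, $g_v=A_v$ on the interval of the selected child, and $g_v=(M_v-p\,\mathbb EA_v)/(1-p)$ elsewhere.

Here expectations are over the coins, with the signs fixed. The function on tails is continuous and has the required endpoint values, because $M_v=A_v$ at the endpoints of $I_v$ and of the selected child.

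**Verification of the assumptions.** We claim that
$$\mathbb Eg_v(x)=M_v(x),\qquad\operatorname{Var}g_v(x)\le\sigma_1^2M_v(x)^2\qquad(x\in I_v). \tag{12}$$
We argue by induction from the leaves. On the selected child, (12) is the induction hypothesis. Elsewhere the mean is correct by construction, and
$$\operatorname{Var}g_v=p\operatorname{Var}A_v+\frac p{1-p}(M_v-\mathbb EA_v)^2. \tag{13}$$
By symmetry, suppose the left child is selected. There are four regions.

1. Left of $I_{v-}$, we have $A_v=M_v$.
2. Between $I_{v-}$ and $c_v$, the function $A_v$ is deterministic and $0\le A_v\le\ell_{j+1}\le M_v$.
3. From $c_v$ to the right end of $I_{v+}$,
$$M_v\ge\ell_{j+1}+\tfrac78\big(\ell_j/8-\ell_{j+1}\big)\ge\ell_j/10=\ell_{j+1}/\omega .$$
Hence $|\mathbb EA_v|\le\ell_{j+1}\le\omega M_v$. By induction, $\operatorname{Var}A_v\le\sigma_1^2\ell_{j+1}^2\le\sigma_1^2\omega^2M_v^2$.
4. Right of $I_{v+}$, both $A_v$ and $M_v$ are deterministic and linear. Comparing their endpoint values gives $0\le A_v\le M_v$.

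In every region, (11) and (13) give
$$\operatorname{Var}g_v\le\sigma_1^2\Big(\omega^2+\frac{1-\omega}{1+\omega}(1+\omega)^2\Big)M_v^2=\sigma_1^2M_v^2 .$$
This proves (12).

Extend $g_{\rm root}$ by $g_{\rm root}(x)=x$ outside the root interval. Take $d'$ copies $g^{(1)},\dots,g^{(d')}$, each with its own signs and coins. Let $\xi$ be the collection of all coins, and put
$$F(x,\xi)=\frac87\sum_{i\le d'}\int_0^{x_i}g^{(i)}(t)\,dt+\frac12\sum_{i>d'}x_i^2 .$$
Then $f$ is $1$-strongly convex and $\frac43$-smooth, and $\|x^*\|\le\sqrt{d'}\,\ell_0=1$. Summing (12) over the coordinates proves GC.

All slopes of $\mathbb EA_v$ have magnitude at most $\frac76$, and $1/(1-p)\le\rho$. So all slopes of each $g^{(i)}$ have magnitude at most $\frac73\rho$, and $\nabla F(\cdot,\xi)$ is $3\rho$-Lipschitz.

**Indistinguishability.** Draw all signs independently and uniformly, and then draw $n$ samples. Call an internal node *silent* if its coin shows heads in all $n$ samples. Let $E$ be the event that one of the $d'$ true paths contains a silent node. Then
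$$\mathbb P(E)=1-(1-p^n)^{d'H}\ge1-e^{-d'Hp^n}.$$

On $E$, take the first coordinate whose true path contains a silent node. Flip the sign of the shallowest silent node $v$ on that path. The same node is chosen after the flip, so this map is a measure-preserving involution of $E$.

The flip leaves all $n$ sample functions unchanged. Indeed, $g_v=A_v$ in every sample, and $A_v$ does not involve $s_v$. Each ancestor $u$ of $v$ selects the child that leads to $v$. On that child's interval, $g_u$ copies the child's function. Outside it, $g_u$ depends only on $s_u$, the coin at $u$, and the subtree of the other child.

If $v$ has depth $j<H$, the flip moves the minimizer by at least
$$\ell_j/4-2\ell_{j+1}\ge3\ell_H\ge3\sqrt\varepsilon,$$
where the last step uses $\tau^{2H}\ge\sqrt\varepsilon$ and $d'\le\varepsilon^{-1/2}$. An $\varepsilon$-optimal point lies within $\sqrt{2\varepsilon}$ of the minimizer, so no point is $\varepsilon$-optimal for both problems. Every estimator therefore fails with probability at least $\mathbb P(E)/2$ on average over the signs.

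If its failure probability is at most $\delta\le1/4$ on every problem, then
$$d'Hp^n\le-\log(1-2\delta)\le3\delta .$$
Finally, (11) and Bernoulli's inequality give $\log(1/p)\le\frac{1+\omega}{1-\omega}\log(1+\sigma_1^{-2})$. The theorem follows. □

## E Proof of Theorem 3

For the lower bound, let $\varepsilon\to0$ and then $\omega\to0$ in Theorem 2.

For the upper bound, put $q=1-1/\rho=(1+\sigma_1^{-2})^{-1}$ and fix $u\in(0,\frac12)$. For $y\ne x^*$, let
$$V=\frac{\|\nabla F(y,\xi)\|}{\|\nabla f(y)\|}.$$
Under GC, $\mathbb EV\ge1$ and $\mathbb EV^2\le\rho$. By the Cauchy–Schwarz inequality, $1\le u+\sqrt{\rho\,\mathbb P(V>u)}$. Hence
$$\mathbb P(V\le u)\le q_u:=1-\frac{(1-u)^2}\rho,\qquad\mathbb P(V>A)\le\frac\rho{A^2}.$$
Choose $A$ so that $2(\rho/A^2)^u\le q$.

Let $Q(y)$ be the $\lceil un\rceil$-th largest of the numbers $\|\nabla F(y,\xi_i)\|$, $i\le n$. Union bounds over subsets of the samples give
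$$\mathbb P\big(Q(y)>A\|\nabla f(y)\|\big)\le2^n(\rho/A^2)^{un}\le q^n, \tag{14}$$
$$\mathbb P\big(Q(y)\le u\|\nabla f(y)\|\big)\le\binom n{\lceil un\rceil-1}q_u^{(1-u)n}\le\bar q_u^{\,n}, \tag{15}$$
where $\bar q_u=u^{-u}(1-u)^{-(1-u)}q_u^{1-u}\ge q$. Bound (14) also holds at $y=x^*$, where $Q=0$ almost surely.

Take $\lambda=1/2$. Let $\mathcal A(x,r;S)$ minimize $Q$ over a fixed $\frac{u\theta r}{A\kappa}$-net of the ball of radius $r$ around $x$. The size $N$ of this net depends only on $d,\kappa,\sigma_1,u$.

By (14), the net point nearest to $x^*$ has $Q\le u\theta r$, except with probability $q^n$. By (15), every net point farther than $\theta r$ from $x^*$ has $Q>u\theta r$, except with total probability $N\bar q_u^{\,n}$. So (2) holds with $p=(N+1)\bar q_u^{\,n}$.

**Complexity Analysis:** Apply Lemma 2 with $K=\lceil\log(\kappa/\varepsilon)\rceil$. For $u$ small enough that $\bar q_u<1$,
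$$n^*(\varepsilon,\delta)\le1+\frac{\log\big((N+1)(d+1)K/\delta\big)}{\log(1/\bar q_u)}.$$
Let $\varepsilon\to0$ and then $u\to0$. Since $\bar q_u\to q$, this matches the lower bound. □

## F Proof of Theorem 4

Set
$$p=\frac\delta{(d+1)\lceil\log(\kappa/\varepsilon)\rceil},\qquad\lambda=\frac p\kappa,\qquad K=\Big\lceil\frac{\log(\kappa/\varepsilon)}{2\log(1/\lambda)}\Big\rceil .$$
Let $\mathcal A(x,r;S)$ make one pass of accelerated SGD over $S$, starting at $x$, where $S$ has size
$$n=\Big\lceil\rho\sqrt\kappa\,\log\frac{2\kappa}{\theta^2p}\Big\rceil .$$
By (5) and Markov's inequality, (2) holds. We have $K\le\lceil\log(\kappa/\varepsilon)\rceil$ and $r_K^2\le\varepsilon/\kappa$. So Lemma 2 gives $f(X_K)-f^*\le\varepsilon$ with probability at least $1-\delta$.

**Complexity Analysis:** Each of $d$, $\kappa$ and $1/p$ is at most $1/\lambda$. Hence $n\lesssim\rho\sqrt\kappa\log(1/\lambda)$, which gives the stated sample bound. The number of gradient evaluations is
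$$nK\lesssim\rho\sqrt\kappa\,\log(\kappa/\varepsilon)+n .\qquad\square$$
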